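# A SHARP THRESHOLD FOR INFORMATION LOSS IN META-PATH GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heterogeneous graphs are often collapsed into homogeneous ones by counting meta-paths. Networks that act on all edge types directly are motivated by the information this step discards. We determine how much is discarded. For a uniformly random relation between $n$ target nodes and $N\le n^{1+o(1)}$ intermediate nodes, the meta-path graph retains $(1+o(1))\min\{nN,\frac14n^2\log_2 n\}$ bits. Link prediction has an all-or-nothing transition at $N=\frac14 n\log_2 n$. Below it, the meta-path graph and the links of a vanishing fraction of the target nodes determine every link. Above it, no predictor with these inputs is asymptotically better than a coin flip. Equivalently, we locate the information-theoretic threshold for factoring the Gram matrix of a random binary matrix, which lies far beyond the point where that Gram matrix has full rank. The proof rests on a new bound for the number of orthogonal families in the Boolean cube.

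## 1 INTRODUCTION

A bibliographic database relates AUTHORS to PUBLICATIONS. A common way to learn from it is to delete the publications and join each pair of authors by an edge, weighted by the number of paths AUTHOR – PUBLICATION – AUTHOR. This replaces an $n\times N$ adjacency matrix $A$ by $AA^\top$.

*Equivariant Heterogeneous Graph Networks* (Anonymous) argues that conversions of this kind lose information, and builds equivariant layers that avoid them. That work does not quantify the loss. Its size decides whether a model on the collapsed graph is limited by its architecture, which can be improved, or by its input, which cannot.

Linear algebra suggests trouble once $N>n$, since $AA^\top$ then has full rank and its column space says nothing. Counting bits suggests a later limit. The matrix $A$ has $nN$ bits, while each of the roughly $n^2/2$ path counts carries at most about $\frac12\log_2N$ bits. Information must therefore be lost beyond $N\approx\frac14n\log_2n$. Counting alone does not show that it survives until then. Over $\mathbb F_2$, for instance, the analogous prediction is false, because too many orthogonal matrices $Q$ satisfy $(AQ)(AQ)^\top=AA^\top$.

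We prove that over the integers the counting limit is attained, including its constant (Section 3). We then derive the transition for link prediction (Section 4). The negative half applies to every architecture. Finally, we state the underlying theorem on orthogonal families and apply it to meta-paths whose ends have different types (Section 5).

## 2 RELATED WORK

### 2.1 META-PATHS AND GRAPH PROJECTIONS

Meta-path matrices underlie PathSim (Sun et al., 2011), HAN (Wang et al., 2019) and GTN (Yun et al., 2019). Lv et al. (2021) question empirically how much such models gain from heterogeneous structure. Loss under projection is also studied for two-mode social networks (Everett & Borgatti, 2013). Kirkland (2018) studies distinct binary matrices for which both $AA^\top$ and $A^\top A$ agree.

The closest threshold results are by Bresler et al. (2024; 2025), who recover a random hypergraph from its graph projection. Their hyperedges have a fixed size and their projections are sparse, so hyperedges appear as cliques. Here the projection is a complete graph, and the information lies in the fluctuations of its weights.

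### 2.2 MATRIX FACTORIZATION AND ANTI-CONCENTRATION

Recovery guarantees for binary factors (Slawski et al., 2013; Kueng & Tropp, 2021; Chen et al., 2022) concern the regime $N\le n$. Factorization with $N$ proportional to $n$ has been studied by methods of statistical physics (Kabashima et al., 2016; Barbier et al., 2024). We know of no earlier proof of a sharp threshold for the problem considered here.

Coin weighing (Erdős & Rényi, 1963) recovers one row of $A$ from its inner products with about $2N/\log_2N$ known rows. At our threshold this requires half of the rows to be known. Applied row by row, it certifies three quarters of the information. We reduce the half to $o(1)$ and raise the three quarters to $1-o(1)$.

Orthogonal families in the cube are close relatives of partial Hadamard matrices. De Launey & Levin (2010) count these when the row length is a large power of the number of rows. Ferber et al. (2022) obtain upper bounds through anti-concentration. Our rows have length only $\Theta(n\log n)$.

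Several ingredients of the proof are borrowed. Exposing one vector forwards and another backwards, in Lemma A.4, is due to Rao & Yehudayoff (2022). Classifying elements by their effect on a candidate set follows Kleitman & Winston (1982). Our recursively generated side information is in the spirit of polar coding (Arıkan, 2009), and Lemma A.2(a) is an elementary relative of mean-field decompositions (Eldan, 2018). The new step is the interpolation in Proposition A.6.

## 3 OUR MODEL

### 3.1 NOTATION

There are $n$ target nodes and $N$ intermediate nodes. Their relation is a uniformly random matrix $A\in\{0,1\}^{n\times N}$ with columns $a_1,\dots,a_N$. The *meta-path graph* is $M=AA^\top$, including its diagonal. We write $M_k=\sum_{j\le k}a_ja_j^\top$, drawing further independent columns when $k>N$.

Entropy and mutual information are denoted by $H$ and $I$. Logarithms in the main text have base 2. Limits are taken as $n\to\infty$, and "with high probability" means with probability $1-o(1)$.

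### 3.2 INFORMATION IN A META-PATH GRAPH

**Example 1.** *Take three AUTHORS and four PUBLICATIONS. The author lists $\{1,2\},\{1,3\},\{2,3\},\emptyset$ give the same meta-path graph as $\{1,2,3\},\{1\},\{2\},\{3\}$. In both, each author has two publications and each pair shares one. No model on the collapsed graph can tell whether the three ever wrote together.*

Ambiguities of this kind have negligible total entropy right up to the counting limit.

**Theorem 3.1.** *If $1\le N\le n^{1+o(1)}$, then*
$$I(A;M)=H(M)=(1+o(1))\min\Big\{nN,\ \tfrac14n^2\log n\Big\}.\tag{1}$$

*Proof.* We use Theorem 5.1(a), stated below. Choose $N_*$ with $\lfloor 4N_*/\log(2N_*)\rfloor=n$. This is possible for large $n$, and $N_*=(\frac14+o(1))n\log n$.

Suppose that $X,Y\in\{0,1\}^{n\times N_*}$ satisfy $XX^\top=YY^\top$. The rows of $(X\mid Y)$ are then pairwise orthogonal for the form with $N_*$ plus signs and $N_*$ minus signs. By Theorem 5.1(a), there are at most $2^{(1+o(1))nN_*}$ such pairs. For uniform $X$, the expected number of matching $Y$ is therefore $2^{o(nN_*)}$. Jensen's inequality gives $H(X\mid XX^\top)=o(nN_*)$, so
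$$H(M_{N_*})=(1-o(1))nN_*.\tag{2}$$

Next, independence and symmetry of the columns give
$$H(M_k)-H(M_{k-1})=I(a_1;M_k).\tag{3}$$
This is nonnegative, and it is nonincreasing in $k$ by data processing. Thus $H(M_k)$ is nondecreasing and concave.

For $N\le N_*$, concavity and (2) give $H(M_N)\ge(1-o(1))nN$, and $nN$ is an upper bound. For $N\ge N_*$, monotonicity gives the lower bound in (1). The upper bound holds because each entry of the symmetric matrix $M$ is binomial, with entropy at most $\frac12\log N+O(1)$. □

## 4 LINK PREDICTION

The matrix $M$ does not record the order of the intermediate nodes, so predicting individual links requires some observed links. A *predictor with $m$ seeds* receives $N$, $M$ and the first $m$ rows of $A$, and guesses the other rows. Its *accuracy* is the expected fraction of their entries that it guesses correctly. Its computation is unrestricted.

**Theorem 4.1.** *Fix $\varepsilon>0$.*

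*(a) Let $N\le(\frac14-\varepsilon)n\log n$. There is a predictor with $o(n)$ seeds that recovers $A$ exactly with high probability.*

*(b) Let $N\ge(\frac14+\varepsilon)n\log n$. Every predictor with $o(n)$ seeds has accuracy $\frac12+o(1)$.*

*Proof.* (a) The predictor can append random columns of its own, so assume $N=\lfloor(\frac14-\varepsilon)n\log n\rfloor$. It suffices to succeed with $2m$ seeds, where $m=\lceil\gamma n\rceil$, for every fixed $\gamma\in(0,\varepsilon)$. We can then let $\gamma$ tend to zero slowly.

We first record a coin-weighing estimate. Two binary vectors at Hamming distance $k\ge1$ have the same inner product with a uniform binary vector with probability at most $\min\{\frac12,k^{-1/2}\}$. Only $2^{o(n)}$ vectors lie within distance $N^{0.9}$ of a given one. Hence, for fixed $x$, a fixed list $\mathcal L\subseteq\{0,1\}^N$, and a uniform $\ell\times N$ binary matrix $W$,
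$$\Pr[\,Wx'=Wx\text{ for some }x'\in\mathcal L\setminus\{x\}\,]\le|\mathcal L|\,N^{-0.45\ell}+2^{o(n)-\ell}.\tag{4}$$

Let $x_1,\dots,x_m$ be the first $m$ seeds and let $W$ consist of the other $m$. Let $X$ be $A$ without the rows of $W$. Theorem 3.1 gives $H(X\mid XX^\top)=o(nN)$. For any non-seed row $x$, the chain rule and symmetry give
$$H(x\mid XX^\top,x_1,\dots,x_m)\le H(X\mid XX^\top)/m=o(N).$$
By Markov's inequality, these data determine a list of $2^{o(N)}$ vectors that contains $x$ with high probability. The matrix $W$ is independent of $X$, and $Wx$ is part of $M$. By (4), it identifies $x$ within the list with high probability. So we obtain an estimate of $A$ in which, with high probability, at least 99% of the rows are correct.

Output any binary matrix $Y$ with $YY^\top=M$ that agrees with this estimate on at least 99% of the rows. With high probability $A$ qualifies, and then $Y$ and $A$ agree on a set $R$ of at least $0.98n$ rows. Corresponding rows $y,x$ outside $R$ satisfy $A_Ry=A_Rx$.

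There are at most $2^{0.15n}$ choices of $R$. By (4) with $\mathcal L=\{0,1\}^N$, the probability that any $R$ and any row outside it admit a solution $y\ne x$ is at most
$$n\,2^{0.15n}\big(2^NN^{-0.44n}+2^{o(n)-0.98n}\big)=o(1).$$
Thus $Y=A$ with high probability.

(b) Let $W$ now denote all $m=o(n)$ seeds, and put $f(k)=H(M_k\mid W)$. As in (3), the increments $f(k)-f(k-1)=I(a_1;M_k\mid W)$ are nonincreasing.

Put $N_1=\lceil(\frac14+\varepsilon)n\log n\rceil$. Theorem 3.1 gives $f(N_1)\le(1+o(1))nN_*$. Equation (2) gives $f(N_*)\ge H(M_{N_*})-mN_*=(1-o(1))nN_*$. Therefore
$$I(a_1;M\mid W)\le\frac{f(N_1)-f(N_*)}{N_1-N_*}=o(n).$$
The non-seed entries of $a_1$ are independent uniform bits given $W$, so $\sum_{i>m}I(A_{i1};M\mid W)=o(n)$. By symmetry, every non-seed entry has conditional mutual information $o(1)$ with $M$. Pinsker's inequality completes the proof. □

## 5 ORTHOGONAL FAMILIES AND ASYMMETRIC META-PATHS

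Fix signs $\sigma_1,\dots,\sigma_L\in\{\pm1\}$ and write $\langle z,w\rangle=\sum_i\sigma_iz_iw_i$.

**Theorem 5.1.** *Let $L\to\infty$ and $n=\lfloor2L/\log L\rfloor$. The following bounds hold uniformly in the signs.*

*(a) At most $2^{(1/2+o(1))nL}$ sequences $z^1,\dots,z^n\in\{0,1\}^L$ satisfy $\langle z^j,z^k\rangle=0$ for all $j\ne k$.*

*(b) At most $2^{(1+o(1))nL}$ sequences $z^1,\dots,z^n,w^1,\dots,w^n\in\{0,1\}^L$ satisfy $\langle z^j,w^k\rangle=0$ for all $j\neq k$.*

*Proof.* See Appendix A. □

When half the signs are negative, vectors of the form $(x,x)$ show that both exponents are optimal.

Part (b) handles meta-paths such as AUTHOR – PUBLICATION – TERM.

**Corollary 5.2.** *Let $A,B\in\{0,1\}^{n\times N}$ be independent and uniform, with $1\le N\le n^{1+o(1)}$. Then*
$$H(AB^\top)=(1+o(1))\min\{2nN,\tfrac12n^2\log n\}.$$

*Proof.* If $AB^\top=A'B'^\top$, the rows of $(A\mid A')$ are orthogonal to those of $(B\mid B')$. At $N=N_*$, part (b) bounds the number of such quadruples by $2^{(2+o(1))nN_*}$. Jensen's inequality gives $H(AB^\top)=(2-o(1))nN_*$. The matrix $AB^\top$ is a sum of $N$ independent identically distributed matrices and has $n^2$ binomial entries. The remaining steps are those of Theorem 3.1. □

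## 6 CONCLUSIONS

For uniformly random relations, collapsing along a meta-path preserves almost all information until there are $\frac14n\log_2n$ intermediate nodes. Beyond that point it hides each individual link, and no architecture on the collapsed graph can compensate.

Three questions remain open. Our predictor uses exhaustive search, and an efficient one may have a lower threshold. Without seeds we prove $H(A\mid M)=o(nN)$, but not uniqueness of $A$ up to column order. Finally, we do not obtain the sharp constant for edge densities other than $\frac12$.

## REFERENCES

Anonymous. Equivariant heterogeneous graph networks. Manuscript under double-blind review.

E. Arıkan. Channel polarization. *IEEE Transactions on Information Theory*, 2009.

J. Barbier, F. Camilli, J. Ko, and K. Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. Preprint, 2024.

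G. Bresler, C. Guo, and Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. *COLT*, 2024.

G. Bresler, C. Guo, Y. Polyanskiy, and A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. Preprint, 2025.

S. Chen, Z. Song, R. Tao, and R. Zhang. Symmetric sparse Boolean matrix factorization and applications. *ITCS*, 2022.

W. de Launey and D. Levin. A Fourier-analytic approach to counting partial Hadamard matrices. *Cryptography and Communications*, 2010.

R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 2018.

P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.

M. Everett and S. Borgatti. The dual-projection approach for two-mode networks. *Social Networks*, 2013.

A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. *Combinatorics, Probability and Computing*, 2022.

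Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, and L. Zdeborová. Phase transitions and sample complexity in Bayes-optimal matrix factorization. *IEEE Transactions on Information Theory*, 2016.

S. Kirkland. Two-mode networks exhibiting data loss. *Journal of Complex Networks*, 2018.

D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

R. Kueng and J. Tropp. Binary component decomposition, Part I. *SIAM Journal on Mathematics of Data Science*, 2021.

Q. Lv et al. Are we really making much progress? Revisiting, benchmarking, and refining heterogeneous graph neural networks. *KDD*, 2021.

A. Rao and A. Yehudayoff. Anticoncentration and the exact gap-Hamming problem. *SIAM Journal on Discrete Mathematics*, 2022.

M. Slawski, M. Hein, and P. Lutsik. Matrix factorization with binary components. *NeurIPS*, 2013.

Y. Sun, J. Han, X. Yan, P. Yu, and T. Wu. PathSim: Meta path-based top-k similarity search in heterogeneous information networks. *PVLDB*, 2011.

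X. Wang et al. Heterogeneous graph attention network. *WWW*, 2019.

S. Yun, M. Jeong, R. Kim, J. Kang, and H. Kim. Graph transformer networks. *NeurIPS*, 2019.

## A PROOF OF THEOREM 5.1

We choose the vectors one at a time. Each new orthogonality constraint should remove about $\frac12\ln L$ of entropy from later choices. The difficulty is to account for constraints that remove less.

We attach a dimension $\kappa$, roughly between 0 and 1, to each set of vectors. In a set of dimension $\kappa$, side information can lower the entropies of the individual coordinates at only $\kappa$ times that cost in joint entropy (Lemma A.3). If constraints of dimension $\kappa$ remove too little entropy, then the constrained vectors have dimension at most about $1-\kappa$ (Lemmas A.4 and A.5). The two dimensions enter the final count with equal weights and cancel.

**Conventions.** Entropies are now in nats. Put
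$$\lambda=\tfrac12\ln L,\qquad\delta=\lambda/L,\qquad b=\exp(-\ln^4L),$$
so that $n=\lfloor(\ln2)/\delta\rfloor$. Fix $\eta\in(0,\frac1{100})$. Choose an integer $\rho_0\ge\eta^{-2}$ large in terms of $\eta$, then an integer $r$ large in terms of $\eta$ and $\rho_0$. Finally let $L\to\infty$.

Constants in $O(\cdot)$ are absolute unless subscripted, while $o(\cdot)$ may depend on $\eta$ and $r$. We write $\mathrm e(x)=e^{2\pi\sqrt{-1}\,x}$ and $w^\perp=\{z\in\{0,1\}^L:\langle z,w\rangle=0\}$.

### A.1 SIDE INFORMATION FOR ONE BIT

A *source* is a random pair $(u,g)$, where $u$ is a bit and $g$ takes finitely many values. To form its *$\rho$-refinement*, take independent copies $(u^1,g^1),\dots,(u^\rho,g^\rho)$ and output
$$\big(u^\rho,\ (g^1,\dots,g^\rho,\,u^1+\dots+u^\rho)\big).$$
For a word $\omega$ over the integers in $(\rho_0,r]$, let $\pi(\omega,p)$ be the source obtained by applying the refinements in $\omega$ to a Bernoulli$(p)$ bit with no side information. Put $\Delta_\rho=(1-\eta)/(2\rho)$, and let $\Delta(\omega)$ be the sum of $\Delta_\rho$ over the letters of $\omega$.

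**Lemma A.1.** *The source $\pi(\omega,p)$ satisfies $H(u\mid g)\le\max\{\eta,\ \ln2-\Delta(\omega)\}$.*

*Proof.* Refinement never increases conditional entropy. It suffices to show that a $\rho$-refinement lowers it by at least $\Delta_\rho$ when $H(u\mid g)\ge\eta$. In that case $v=\mathbb E\operatorname{Var}(u\mid g)$ is bounded below in terms of $\eta$.

Put $\bar u^a=u^a-\mathbb E[u^a\mid g^a]$ and $U=\sum_a\bar u^a$. The decrease is $I(u^\rho;U\mid g^1,\dots,g^\rho)$. Let $\tilde u$ be a copy of $\bar u^\rho$, drawn independently given $g^\rho$, and put $f=\tilde uU/(\rho v)$. The variational formula for relative entropy bounds the decrease below by
$$\mathbb E\frac{\bar u^\rho U}{\rho v}-\ln\mathbb Ee^f=\frac1\rho-\ln\mathbb Ee^f.$$
We have $|f|\le1/v$, $\mathbb Ef=0$, $\mathbb Ef^2\le1/\rho+1/(\rho^2v)$ and $\mathbb E|f|^3=O_\eta(\rho^{-3/2})$. So the decrease is at least $1/(2\rho)-O_\eta(\rho^{-3/2})\ge\Delta_\rho$. □

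### A.2 SKETCHES

For integers $0\le t\le5r^2$, put
$$\varepsilon_t=(2r)^tL^{-1/8},\qquad\varphi_t=\exp(-L^{1/4}/2^{t+1}).$$
Let $S\subseteq\{0,1\}^L$, let $\omega$ have length at most $t$, and let $h\in\mathbb R$. Consider a random triple $(z,g,p)$ with $z\in S$ and $p\in\{0,\frac1L,\dots,1\}^L$, where each coordinate of $g=(g_1,\dots,g_L)$ lies in the side-information alphabet determined by $\omega$. It is an *$(\omega,t,h)$-sketch on $S$* if the following two conditions hold.

**(F)** Conditionally on each value of $p$, and for all functions $f_1,\dots,f_L$ with values in $[0,1]$,
$$\Pr\Big[\Big|\sum_i\big(f_i(z_i,g_i)-\mathbb E_{\pi(\omega,p_i)}f_i\big)\Big|>\varepsilon_tL\Big]\le\varphi_t.$$

**(M)** Every conditional probability $\Pr(z\mid g,p)$ is at most $e^{-hL}$.

Both conditions are closed linear inequalities in the joint law. The $(\omega,t,h)$-sketches on $S$ therefore form a compact convex set. A sketch is *pure* if $p$ is constant. Conditioning a sketch on a value of $p$ gives a pure sketch with the same parameters.

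**Lemma A.2.**

*(a) Every nonempty $B\subseteq\{0,1\}^L$ carries a pure $(\emptyset,0,\frac1L\ln|B|-o(1))$-sketch.*

*(b) If an $(\omega,t,h)$-sketch exists, then $h\le\max\{\eta,\ln2-\Delta(\omega)\}+o(1)$.*

*(c) Suppose that a triple with $z\in S$ satisfies (F) for $(\omega,t+1)$ with failure probability at most $\varphi_{t+1}/(2L^2)$, and that $H(z\mid g,p)\ge hL$. Then $S$ carries a pure $(\omega,t+1,h-o(1))$-sketch.*

*(d) Up to $r$ independent copies of a pure $(\omega,t,h)$-sketch jointly satisfy (F) relative to independent copies of $\pi(\omega,p_i)$, with tolerance $r\varepsilon_t$ and failure probability $r\varphi_t$.*

*Proof.* (a) Choose $m\in\mathbb R^L$ maximizing $\sum_{z\in B}\exp(-\|z-m\|^2/\sqrt L)$. We may take $m\in[0,1]^L$. Draw $z$ with probability proportional to its summand. Each probability is then at most $e^{\sqrt L}/|B|$. Comparing $m$ with $m+v$ gives
$$\mathbb E\exp\big(2v\cdot(z-m)/\sqrt L\big)\le\exp(\|v\|^2/\sqrt L).$$
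For $a\in[-1,1]^L$, take $v=\pm xa$ and apply Markov's inequality. This gives $\Pr[|a\cdot(z-m)|>xL]\le2e^{-x^2\sqrt L}$. Set $x=0.9L^{-1/8}$ and round $m$ to obtain $p$.

(b) Fix $p$. In (F), let $f_i$ indicate a set attaining the total variation distance between $(z_i,g_i)$ and $\pi(\omega,p_i)$, with the difference positive. It follows that these distances sum to $o(L)$. Now $hL\le H(z\mid g)\le\sum_iH(z_i\mid g_i)$. Apply Lemma A.1 and uniform continuity of entropy on a fixed alphabet.

(c) Fix a value of $p$ for which $H(z\mid g)\ge hL$, and put $J=-\ln\Pr(z\mid g)$. Since $\Pr[J>L\ln2+x]\le e^{-x}$, we have $\mathbb EJ^2\le L^2$. By Cauchy–Schwarz, the event $E=\{J\ge hL-1\}$ has probability at least $L^{-2}$.

Remove from $E$ the values of $g$ with $\Pr(E\mid g)<1/(2L^2)$. The remaining event has probability at least $1/(2L^2)$. After conditioning on it, (F) holds and $\Pr(z\mid g)\le2L^2e^{1-hL}$.

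(d) Integrate the copies out of the test functions one at a time, starting with the last. Given the earlier copies, each step is one application of (F). □

Let $s$ be the sum of the vectors $z$ in $r$ independent copies of a pure sketch, and let $c_i$ be the integer nearest to $rp_i$. Applying (d) to $|s_i-c_i|/r$ gives
$$\Pr\Big[\sum_i|s_i-c_i|>\sqrt r\,L\Big]\le r\varphi_t.\tag{5}$$
For $D\le L$, the number of points of $\mathbb Z^D$ with $\ell_1$ norm at most $\sqrt rL$ is at most
$$e^L\Big(\sum_{x\in\mathbb Z}e^{-|x|/\sqrt r}\Big)^D\le(3e)^Lr^{D/2}.\tag{6}$$

The *dimension* of a pure sketch is the least $\kappa$ for which some set of size at most $r^{\kappa L/2}$ contains $s$ with probability at least $b$. For nonempty $B$, let $\kappa(B)$ be the largest dimension of a pure sketch on $B$, with any parameters. The maximum exists because only finitely many set sizes occur. By (5) and (6),
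$$0\le\kappa(B)\le1+\eta.$$

**Lemma A.3.** *Take $r$ independent copies $(z^a,g^a)$ of a pure $(\omega,t,h)$-sketch on $S$, where $t<5r^2$. Put $s=\sum_az^a$ and $\mathbf g=(g^1,\dots,g^r)$. Suppose that sets $T(\mathbf g)$ of size at most $r^{\kappa L/2}$ satisfy $\Pr[s\in T(\mathbf g)]\ge b$, where $0\le\kappa\le2$. Then for some $\rho\in(\rho_0,r]$, the set $S$ carries a pure $(\omega\rho,t+1,h')$-sketch with*
$$h'\in r^{-2}\mathbb Z,\qquad h'\ge h-\frac{\kappa+\eta}{2\rho}.$$

*Proof.* Condition on $s\in T(\mathbf g)$, and compute all entropies under this law. Its relative entropy from the original product law is at most $\ln^4L=o(L)$. The chain rule for relative entropy and (M) give, for each $\rho$,
$$I(z^\rho;z^1,\dots,z^{\rho-1}\mid\mathbf g)=o(L),\qquad H(z^\rho\mid\mathbf g)\ge hL-o(L).$$
Put $s^\rho=z^1+\dots+z^\rho$. Then
$$I(z^\rho;s^\rho\mid\mathbf g)=H(s^\rho\mid\mathbf g)-H(s^{\rho-1}\mid z^\rho,\mathbf g)\le H(s^\rho\mid\mathbf g)-H(s^{\rho-1}\mid\mathbf g)+o(L).$$
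The sum over $\rho_0<\rho\le r$ is at most $\frac12\kappa L\ln r+o(L)$. Since $\sum_{\rho_0<\rho\le r}1/\rho\ge(1-\eta/8)\ln r$, some $\rho$ satisfies
$$I(z^\rho;s^\rho\mid\mathbf g)\le(\kappa+\eta/2)L/(2\rho).$$

Give $z^\rho$ the side information $g'_i=(g^1_i,\dots,g^\rho_i,s^\rho_i)$. Then
$$H(z^\rho\mid g')\ge hL-(\kappa+\eta/2)L/(2\rho)-o(L).$$
By Lemma A.2(d), condition (F) holds for $(\omega\rho,t+1)$ with failure probability at most $r\varphi_t/b\le\varphi_{t+1}/(2L^2)$. Apply Lemma A.2(c) and round the last parameter down. The additional loss is at most $2r^{-2}\le\eta/(4\rho)$. □

### A.3 BIASED INNER PRODUCTS

Call $\theta\in[0,1]$ *generic* if each of $\theta,2\theta,\dots,r^2\theta$ is at distance at least $L^{-1/2+\eta/4}$ from $\mathbb Z$. Put $\beta=\exp(-\ln^{7/2}L)$.

**Lemma A.4.** *Let $(z,g)$ be a pure sketch. Let $w$ be the vector of an independent pure sketch of dimension $\kappa_w$. Suppose that some generic $\theta$ satisfies*
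$$\mathbb E_{g,w}\big|\mathbb E[\mathrm e(\theta\langle z,w\rangle)\mid g,w]\big|^2\ge\beta.$$
*Then $(z,g)$ satisfies the hypothesis on $s$ in Lemma A.3 with $\kappa=1-\kappa_w+3\eta$.*

*Proof.* **Passing to sums.** Let $z,z'$ be conditionally independent copies given $g$. Put
$$F(\xi)=\mathbb E_g\big|\mathbb E[\mathrm e(\theta\langle z,\xi\rangle)\mid g]\big|^2=\mathbb E\,\mathrm e(\theta\langle z-z',\xi\rangle).$$
Let $y,y'$ be independent sums of $r$ copies of $w$. By Jensen's inequality,
$$\mathbb EF(y-y')=\mathbb E_{z,z'}\big|\mathbb E_w\mathrm e(\theta\langle z-z',w\rangle)\big|^{2r}\ge\beta^{2r}.$$
Hence we can fix $y'$ so that $\xi=y-y'$ satisfies $\mathbb EF(\xi)^r\ge\beta^{2r^2}$. With $s$ and $\mathbf g$ as in Lemma A.3, this says
$$\mathbb E_{\mathbf g,\xi}\big|\mathbb E[\mathrm e(\theta\langle s,\xi\rangle)\mid\mathbf g,\xi]\big|^2\ge\beta^{2r^2}.\tag{7}$$

**Free coordinates.** Put $q=r^{-3}$. Call $i$ *free for $s$* if the law of $s_i$, given the realized $\mathbf g$ and $s_{<i}$, has two atoms of mass at least $q$. Call $i$ *free for $\xi$* if the same holds for the law of $\xi_i$ given $\xi_{>i}$.

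For fixed $\mathbf g$ and $\xi$, define
$$\psi_i=\mathbb E\Big[\mathrm e\Big(\theta\sum_{j>i}\sigma_js_j\xi_j\Big)\,\Big|\,s_{\le i}\Big],\qquad V_i=\mathrm e(\theta\sigma_is_i\xi_i)\,\psi_i.$$
Then $\psi_{i-1}=\mathbb E[V_i\mid s_{<i}]$. Define $\ell_i\in[0,1]$ by
$$|\psi_{i-1}|^2=(1-\ell_i)\,\mathbb E[|\psi_i|^2\mid s_{<i}],$$
taking $\ell_i=1$ if the last expectation vanishes. The number $\ell_i$ depends only on $\mathbf g$, $s_{<i}$ and $\xi_{\ge i}$. Iterating the definition shows that the left side of (7) equals $\mathbb E\prod_i(1-\ell_i)$.

Suppose $i$ is free for both, with atoms $a\ne a'$ for $s_i$ and $x\ne x'$ for $\xi_i$. The number $\ell_i$ is the conditional variance of $V_i$ divided by its conditional second moment. If $\ell_i\le q/100$, it follows that
$$V_i(a)/V_i(a')=1+O(\sqrt{\ell_i/q}).$$
Changing $\xi_i$ from $x'$ to $x$ multiplies this ratio by $\mathrm e(\theta\sigma_i(a-a')(x-x'))$, and $1\le|(a-a')(x-x')|\le r^2$. Since $\theta$ is generic, one of the two values of $\xi_i$ gives $\ell_i\ge cqL^{-1+\eta/2}$, for an absolute $c>0$. Thus
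$$\mathbb E[1-\ell_i\mid\mathbf g,s,\xi_{>i}]\le1-\chi,\qquad\chi=cq^2L^{-1+\eta/2}.$$

Fix $\mathbf g$ and $s$, and expose $\xi_L,\dots,\xi_1$ in this order. The running product of the factors $1-\ell_i$, divided by $1-\chi$ at each coordinate free for both, is a supermartingale. Outcomes with at least $\eta L$ such coordinates therefore contribute at most $e^{-\chi\eta L}=o(\beta^{2r^2})$ to (7).

So, with probability at least $\beta^{2r^2}/2$, the two numbers of free coordinates sum to at most $(1+\eta)L$. By pigeonholing the first number, there is $d\in[0,1]$ such that each of the following events has probability at least $\beta^{2r^2}/(2L+2)\ge2b$:

- $s$ has at most $dL$ free coordinates;
- $\xi$ has at most $(1-d+\eta)L$ free coordinates.

**Encoding the sums.** At a coordinate that is not free, $s_i$ equals its conditional mode except with probability at most $rq=r^{-2}$. By Azuma's inequality, there are at most $2L/r^2$ such exceptions, outside an event of exponentially small probability. Discard this event and the event in (5). The first event above retains probability at least $b$.

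Given $\mathbf g$, we can reconstruct $s$ from left to right using two pieces of data. One is the positions and values of the exceptions. The other is the list of deviations $s_i-c_i$ at the free coordinates, padded with zeros. By (6), the number of possibilities is at most
$$2^L(r+1)^{2L/r^2}(3e)^Lr^{dL/2}\le r^{(d+\eta)L/2}.$$
The same encoding, read from right to left, confines $y$ to a set of size at most $r^{(1-d+2\eta)L/2}$ with probability at least $b$. Hence $\kappa_w\le1-d+2\eta$, that is, $d+\eta\le1-\kappa_w+3\eta$. □

### A.4 WEAK CONSTRAINTS

A *state* is a parameter triple $\tau=(\omega,t,h)$ with $h\in r^{-2}\mathbb Z\cap[-3,1]$. The number of states does not depend on $L$. Write $G=(g,p)$ and $\zeta=\ln^{-2}L$, and define
$$\Phi_\tau(S)=\max\big\{H(z\mid G)+\zeta H(G)\ :\ (z,G)\text{ is a }\tau\text{-sketch on }S\big\}.$$
The value is $-\infty$ if there is no such sketch. Otherwise it is at least $hL$, by (M). The function $\Phi_\tau$ is monotone in $S$. Also $\zeta H(G)=o(L)$, since $H(G)=O_r(L\ln L)$.

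Call $w$ *weak for $(\tau,S)$* if
$$\Phi_\tau(S\cap w^\perp)>\Phi_\tau(S)-(1-\eta)\lambda.$$

**Lemma A.5.** *Let $\tau=(\omega,t,h)$ with $t<5r^2$. Suppose every member of a nonempty set $B$ is weak for $(\tau,S)$. Then for some $\rho\in(\rho_0,r]$, the set $S$ carries a pure $(\omega\rho,t+1,h')$-sketch with*
$$h'\in r^{-2}\mathbb Z,\qquad h'\ge h-\frac{1-\kappa(B)+4\eta}{2\rho}.$$

*Proof.* Draw $w$ from a pure sketch on $B$ of dimension $\kappa(B)$. Given $w$, draw $(z,G)$ from a maximizer for $\Phi_\tau(S\cap w^\perp)$. Call the joint law $P$. By convexity, the marginal of $(z,G)$ is a $\tau$-sketch on $S$. Comparing its value with $\Phi_\tau(S)$ gives
$$I(z;w\mid G)+\zeta I(G;w)\le(1-\eta)\lambda.\tag{8}$$

Put $\alpha(G,w)=\sum_{x\in w^\perp}P(z=x\mid G)$. The law of $z$ given $(G,w)$ is supported on $w^\perp$, so $I(z;w\mid G)\ge\mathbb E_P\ln(1/\alpha)$. By (8) and Markov's inequality, the event
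$$E=\{\alpha\ge L^{-1/2+\eta/3}\}$$
has $P(E)\ge\eta/3$.

Let $Q$ be the product of the marginals of $(z,G)$ and $w$. Since $E$ depends only on $(G,w)$, data processing and (8) give
$$P(E)\ln\frac1{Q(E)}\le I(G;w)+\ln2\le\ln^3L.$$
Thus $Q(E)\ge\exp(-3\eta^{-1}\ln^3L)$.

Fourier inversion gives
$$\alpha(G,w)=\int_0^1\mathbb E_Q[\mathrm e(\theta\langle z,w\rangle)\mid G,w]\,d\theta.$$
The nongeneric $\theta$ have measure at most $2r^2L^{-1/2+\eta/4}$. On $E$, the modulus of the integrand therefore has integral at least $L^{-1/2}$ over generic $\theta$. Its square has integral at least $1/L$ there.

By averaging, some generic $\theta$ and some value of $p$ give mean square at least $Q(E)/L\ge\beta$. Condition on this $p$ and apply Lemmas A.4 and A.3. □

### A.5 INTERPOLATION

Call a set of vectors *uniform over $S$* if, for each state $\tau$, either all of its members are weak for $(\tau,S)$ or none is.

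**Proposition A.6.** *Let $0\le k\le n$ and $w^1,\dots,w^k\in\{0,1\}^L$. Put $S_0=\{0,1\}^L$ and $S_j=S_{j-1}\cap(w^j)^\perp$. Suppose that $w^j\in B_j$, where $B_j$ is uniform over $S_{j-1}$. Then every nonempty $B\subseteq S_k$ satisfies*
$$\frac{\ln|B|}L\le(\ln2-\delta k)\,\kappa(B)+\delta\sum_{j\le k}\big(1-\kappa(B_j)\big)+O(\eta).\tag{9}$$

*Proof.* We start with a sketch on $B$ and change its state in two phases. At the end we check that the parameters stay within the ranges allowed for states.

**First phase.** Lemma A.2(a) gives a pure sketch on $B$ with state $(\emptyset,0,h_0)$, where $h_0\ge\frac1L\ln|B|-2r^{-2}$. While $\Delta(\omega)<\ln2-\delta k$, apply Lemma A.3 with $\kappa=\kappa(B)$. This is permitted because each resulting sketch is again a pure sketch on $B$.

Each application adds $\Delta_\rho\le\eta^2$ to $\Delta(\omega)$ and lowers $h$ by at most $(\kappa(B)+O(\eta))\Delta_\rho$. The total loss in $h$ is at most
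$$(\ln2-\delta k)\,\kappa(B)+O(\eta).\tag{10}$$

**Second phase.** Process $j=k,k-1,\dots,1$. Before step $j$, a sketch with the current state $\tau$ exists on $S_j$, and hence on $S_{j-1}$. Call the step *weak* if $w^j$ is weak for $(\tau,S_{j-1})$, and *strong* otherwise.

For the weak steps, keep one account for each possible value of $\lfloor\kappa(B_j)/\eta\rfloor$. There are at most $\eta^{-1}+2$ accounts, all initially empty. A weak step withdraws $\delta$ from its account. If the balance is below $\delta$, we first apply Lemma A.5 to $B_j$ and $S_{j-1}$, adopt the new state, and deposit the corresponding $\Delta_\rho>\delta$. The lemma applies because $B_j$ is uniform over $S_{j-1}$.

Balances always lie in $[0,\eta^2]$. A deposit of $\Delta_\rho$ into account $a$ lowers $h$ by at most $(1-a\eta+O(\eta))\Delta_\rho$. The weak steps therefore add at least $\delta$ each to $\Delta(\omega)$ in total, and lower $h$ by at most
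$$\delta\sum_{j\text{ weak}}\big(1-\kappa(B_j)\big)+O(\eta)\le\delta\sum_{j\le k}\big(1-\kappa(B_j)\big)+O(\eta).\tag{11}$$
Here we used $\kappa(B_j)\le1+\eta$ and $\delta k\le1$.

A strong step satisfies $\Phi_\tau(S_{j-1})\ge\Phi_\tau(S_j)+(1-\eta)\lambda$. Put $k_0=\lceil((1-2\eta)r^2\delta)^{-1}\rceil$. Once $k_0$ strong steps have occurred with no change of state, monotonicity gives
$$\Phi_\tau(S_{j-1})\ge hL+k_0(1-\eta)\lambda\ge\big(h+(1+\eta)r^{-2}\big)L.$$
Apply Lemma A.2(c) to a maximizer, using $\zeta H(G)=o(L)$. It lets us *promote* the state to $(\omega,t+1,h+r^{-2})$, and we do so.

Across both phases, $\Delta(\omega)\le\ln2+\eta+3\eta^2\le1$. There are thus at most $3r$ refinements, and at most $(3r+1)k_0$ strong steps go unused by promotions. If there are $\nu$ strong steps, promotions raise $h$ by at least
$$(1-3\eta)\,\delta\,\big(\nu-(3r+1)k_0\big)\ge\delta\nu-O(\eta).\tag{12}$$

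Refinements lower $h$ by at most 2 in total, and Lemma A.2(b) gives $h\le1$ throughout. So $h$ remains in $[-3,1]$ and there are at most $4r^2$ promotions. Hence $t\le4r^2+3r<5r^2$, as required.

**Comparison.** The final state has
$$\Delta(\omega)\ge(\ln2-\delta k)+\delta(k-\nu)=\ln2-\delta\nu.$$
Lemma A.2(b) gives $h\le\delta\nu+\eta+o(1)$. On the other hand, $h$ is at least $h_0$, minus the losses (10) and (11), plus the gain (12). The terms $\delta\nu$ cancel, leaving (9). □

### A.6 COMPLETING THE COUNT

Partition any set of vectors according to the states $\tau$ for which they are weak for $(\tau,S)$. This gives at most $K$ classes, each uniform over $S$, where $K$ does not depend on $L$.

*Proof of Theorem 5.1(a).* For a pairwise orthogonal sequence, let $S_j$ be the set of vectors orthogonal to $z^1,\dots,z^j$. Partition $S_{j-1}$ into its classes over $S_{j-1}$. Let $B_j$ be the class of $z^j$, and put $\kappa_j=\kappa(B_j)$.

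Apply (9) to $B_j$ with $k=j-1$, and sum over $j$. Since $\ln2-\delta(j-1)=\delta(n-j)+O(\delta)$,
$$\frac1L\sum_j\ln|B_j|\le\delta\sum_j(n-j)\kappa_j+\delta\sum_j(n-j)(1-\kappa_j)+O(\eta n)\le\frac{n\ln2}2+O(\eta n).\tag{13}$$

Now generate a sequence at random. At each step, choose a nonempty class uniformly and then one of its members uniformly. Each pairwise orthogonal sequence has probability at least $K^{-n}\prod_j|B_j|^{-1}$. By (13), there are at most $K^n2^{(1/2+O(\eta))nL}$ such sequences. Let $L\to\infty$ and then $\eta\to0$. □

*Proof of Theorem 5.1(b).* Let $S_j$ consist of the vectors orthogonal to $w^1,\dots,w^j$, and $S'_j$ of those orthogonal to $z^1,\dots,z^j$. Let $B_j$ be the class of $z^j$ in the partition of $S_{j-1}$ over $S'_{j-1}$. Let $B'_j$ be the class of $w^j$ in the partition of $S'_{j-1}$ over $S_{j-1}$.

Proposition A.6 bounds $\ln|B_j|$ in terms of $\kappa(B_j)$ and the earlier $\kappa(B'_l)$, and likewise with the two sides exchanged. On adding all these bounds, the dimensions cancel as in (13):
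$$\frac1L\sum_j\big(\ln|B_j|+\ln|B'_j|\big)\le n\ln2+O(\eta n).$$
The same sampling argument bounds the number of sequences by $K^{2n}2^{(1+O(\eta))nL}$. Let $L\to\infty$ and then $\eta\to0$. □
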